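# On the information matrix and optimal designs for unbalanced crossed classifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse covariance matrix of an unbalanced crossed design was originally sought in order to obtain the information matrix for the variance components. We bound this information matrix over all patterns of cell sizes and find optimal designs, for normal responses and given values of the components. For tables with a random interaction and $m$ observations per cell on average, the balanced design is D-optimal if $(m-2)\sigma_\gamma^2\ge\sigma_e^2$. This condition is sharp to within one observation per cell. For the two-way model without interaction, with only the sample size fixed, we give an explicit bound that holds for all variance ratios. When $\sigma_e^2/\sigma_\alpha^2$ and $\sigma_e^2/\sigma_\beta^2$ are close to $q-2$ for a sufficiently large prime power $q$, and the sample size permits, the D-optimal designs are exactly the disjoint unions of projective planes of order $q$. In sparse square tables of suitable fixed sizes with large replication, the optimal designs are unions of projective planes, generalized quadrangles or generalized hexagons, on explicit regions of the variance ratios.

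## 1. Introduction

To estimate the variances due to two crossed random factors, such as raters and examinees, one must decide how many observations to take in each cell. The precision of maximum likelihood estimation is governed by the information matrix, which depends on the cell sizes through the inverse of the covariance matrix $\mathbf V$. Searle and Rudan [19] asked for $\mathbf V^{-1}$ in order to calculate this precision.

Lyu, Sisson and Welsh [14] recently inverted a modified covariance matrix that has the spectral structure of a balanced design, and expanded $\mathbf V^{-1}$ about its inverse. The leading terms of their large-table approximation do not involve the row and column variances. Their series requires the smallest cell to exceed half the largest, and their exact formula is a recursion over the observations. Other recent work [6, 10] concerns distribution theory. These results do not say how much information an unbalanced design can carry, or which design carries the most.

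The second question goes back to Gaylor [8], who proposed designs made of disjoint complete rectangles. Muse and Anderson [17] compared particular layouts, and [13] gives a numerical search; see [1, 11] for surveys. Optimal likelihood-based designs are available for the one-way model [9]. For crossed models, the closest result is that of Mukerjee and Huda [16], who proved that balance is optimal for the unweighted-means estimators. We know of no earlier proof that a crossed design is D-optimal for the variance components among all patterns of cell sizes.

We study the model

$$
y_{ijk}=\mu(\mathbf x_{ijk})+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\qquad i\le g,\quad j\le h,\quad k\le m_{ij}. \tag{1}
$$

The random terms are independent and normal, with zero means and positive variances $\boldsymbol\theta=(\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2,\sigma_e^2)^\top$. The *additive model* omits $\gamma_{ij}$. A *design* is a matrix $\mathbf m=(m_{ij})$ of nonnegative integers, so empty cells are allowed. The regression function does not involve $\boldsymbol\theta$, and the information matrix is

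$$
\mathcal I(\mathbf m)_{kl}=\frac12\operatorname{tr}\Big(\mathbf V^{-1}\frac{\partial\mathbf V}{\partial\theta_k}\mathbf V^{-1}\frac{\partial\mathbf V}{\partial\theta_l}\Big). \tag{2}
$$

We use two methods. The first bounds (2) by the information in a collection of independent contrasts, and proves the optimality of balance in replicated tables. The second treats sparse tables, where the optimal designs turn out to be finite geometries.

Both methods linearize the criterion as in Kiefer and Wolfowitz [12]. Among designs with constant row and column totals, the second uses Hermite interpolation as in Cohn and Kumar [5], and counts of tree-like walks as in McKay [15]. Related extremal properties of finite geometries are known for regular graphs [18] and for fixed effects in equireplicate block designs [4]. The main new step is to extend such bounds, with no error term, to arbitrary totals and cell sizes.

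Section 2 sets out the notation and Section 3 states the results. Section 4 gives a numerical example and Section 5 discusses limitations. Proofs and supporting lemmas are in the appendices.

## 2. Preliminaries

### 2.1. Notation

Let $n=\sum m_{ij}$. We regard a design as a bipartite multigraph, with rows and columns as vertices and observations as edges. The degree $d_v$ of a vertex is its total. A design is *binary* if every $m_{ij}\le1$. It is *equireplicate* if all rows have total $r_1$ and all columns have total $r_2$. Its *girth* is the length of its shortest cycle.

A design is *D-optimal* in a class if it maximizes $\det\mathcal I$ there, at the given $\boldsymbol\theta$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2. Matrix form

Let $\mathbf Z_1,\mathbf Z_2,\mathbf Z_3$ be the incidence matrices of rows, columns and cells, and let $N=gh$. For the model with interaction we assume $g,h\ge2$ and write

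$$
\mathbf V=\sigma_e^2\mathbf I_n+\sum_s\lambda_s\mathbf Z_3\mathbf P_s\mathbf Z_3^\top. \tag{3}
$$

Here $\mathbf P_s$ are the orthogonal projections of $\mathbb R^N$ onto the mean, row, column and interaction spaces. The corresponding $\lambda_s$ are

$$
\sigma_\gamma^2+h\sigma_\alpha^2+g\sigma_\beta^2,\qquad \sigma_\gamma^2+h\sigma_\alpha^2,\qquad \sigma_\gamma^2+g\sigma_\beta^2,\qquad \sigma_\gamma^2 .
$$

If $\mathbf P_s$ has rank $\delta_s$, all its diagonal entries equal $\delta_s/N$.

The same representation holds for any number of crossed factors, each with at least two levels, if the random terms include the highest-order interaction. In that case $N$ is the number of cells and $\sigma_\gamma^2$ is the variance of that interaction. Each $\lambda_s-\sigma_\gamma^2$ is a nonnegative combination of the lower-order variances.

For real $m\ge1$, put $\xi_s=\sigma_e^2+m\lambda_s$ and define $\mathcal I^\circ(m)$ by

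$$
2\dot{\boldsymbol\theta}^\top\mathcal I^\circ(m)\dot{\boldsymbol\theta}
=N(m-1)(\dot\sigma_e^2/\sigma_e^2)^2+\sum_s\delta_s(\dot\xi_s/\xi_s)^2, \tag{4}
$$

where dots denote derivatives in the direction $\dot{\boldsymbol\theta}$. For integer $m$, this is the information matrix of the balanced design.

For the additive model, put $a_1=\sigma_\alpha^2/\sigma_e^2$ and $a_2=\sigma_\beta^2/\sigma_e^2$, and choose units with $\sigma_e^2=1$. Define

$$
\mathbf A_k=a_k\mathbf V^{-1/2}\mathbf Z_k\mathbf Z_k^\top\mathbf V^{-1/2},\qquad
\Gamma_{kl}=\operatorname{tr}\mathbf A_k\mathbf A_l-\frac{\operatorname{tr}\mathbf A_k\operatorname{tr}\mathbf A_l}{n},\qquad
\mathcal D(\mathbf m)=\{\det(\boldsymbol\Gamma/n)\}^{1/3}. \tag{5}
$$

Twice the information for $(\log\sigma_e^2,\log a_1,\log a_2)$ is the Gram matrix of $\mathbf I_n,\mathbf A_1,\mathbf A_2$, whose determinant is $n^3\mathcal D^3$. Thus $\mathcal D$ is the D-criterion per observation. The *efficiency* of a design is its value of $\mathcal D$ divided by the largest value in the class.

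For a vertex $v$, we write $k=1$ if it is a row and $k=2$ if it is a column, and put $u_v=a_kd_v$. Let $\mathbf C\succeq\mathbf I$ be the matrix, indexed by vertices, with diagonal entries $1+u_v$ and row–column entries $\sqrt{a_1a_2}\,m_{ij}$. Put $\mathbf H=\mathbf I-\mathbf C^{-1}$. The Woodbury identity gives $\mathbf H_{kl}=\sqrt{a_ka_l}\,\mathbf Z_k^\top\mathbf V^{-1}\mathbf Z_l$, so

$$
\operatorname{tr}\mathbf A_k=\operatorname{tr}\mathbf H_{kk},\qquad
\operatorname{tr}\mathbf A_k\mathbf A_l=\|\mathbf H_{kl}\|_F^2. \tag{6}
$$

For an equireplicate design, put $w_k=a_kr_k$, $x_k=w_k/(1+w_k)$ and $\rho=x_1x_2$. Let $\mu$ be the empirical distribution of the eigenvalues of $\mathbf m\mathbf m^\top/(r_1r_2)$, which lie in $[0,1]$. The singular value decomposition of $\mathbf m$ splits $\mathbf C$ into blocks of order at most two, and gives

$$
\begin{aligned}
n^{-1}\operatorname{tr}\mathbf A_k&=x_k/r_k+r_1^{-1}\int\{H_{kk}(t)-x_k\}\,d\mu(t),\\
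n^{-1}\operatorname{tr}\mathbf A_k\mathbf A_l&=H_{kl}(0)^2/r_k+r_1^{-1}\int\{H_{kl}(t)^2-H_{kl}(0)^2\}\,d\mu(t),
\end{aligned} \tag{7}
$$

where

$$
H_{kk}(t)=1-\frac{1-x_k}{1-\rho t},\qquad
H_{12}(t)^2=\frac{(1-x_1)(1-x_2)\rho t}{(1-\rho t)^2}. \tag{8}
$$

### 2.3. Generalized polygons

A design with all totals $q+1\ge3$ and girth at least $2p$ has at least $1+q+\dots+q^{p-1}$ rows. One attaining this bound is a *generalized $p$-gon of order $q$*. We use the following standard facts [3, Chapter 23; 20].

For every prime power $q$, such designs exist with $p=3$ (projective planes), $p=4$ and $p=6$. The distinct eigenvalues of $\mathbf m\mathbf m^\top$ are, respectively,

$$
\{(q+1)^2,q\},\qquad \{(q+1)^2,2q,0\},\qquad \{(q+1)^2,3q,q,0\}.
$$

No other $p\ge3$ occurs [7]. For a plane, $\mu$ is the measure $\mu_q$ with mass $1/(q^2+q+1)$ at $1$ and the remaining mass at $q/(q+1)^2$.

A closed walk is *tree-like* if repeated cancellation of immediate reversals reduces it to the empty walk. Let $\tau_j$ be the probability that simple random walk on the infinite $(r_1,r_2)$-biregular tree, started at a row, is back at its start after $2j$ steps. Counting tree-like walks shows that $\int t^j\,d\mu\ge\tau_j$ for every equireplicate design. Equality holds for all $j<p$ exactly when the girth is at least $2p$.

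With $r_1=r_2=r=q+1$, the first two moments of $\mu_q$ are $\tau_1=1/r$ and $\tau_2=(2r-1)/r^3$. This holds whether or not a plane of order $q$ exists.

## 3. Information Matrix and Optimal Designs

### 3.1. Comparison with independent contrasts

The matrices in (3) do not generally commute. Our first result bounds their information by that of a model in which they do.

**Theorem 1.** *Let $\mathbf V=\sigma_e^2\mathbf I_n+\sum_s\lambda_s\mathbf K_s$, with $\sigma_e^2,\lambda_s>0$ and $\mathbf K_s\succeq0$. There are positive measures $\nu_s$ on $(0,1)$, of combined mass at most $n$, such that*

$$
\int d\nu_s\le\operatorname{rank}\mathbf K_s,\qquad
\int\frac{z}{1-z}\,d\nu_s(z)=\frac{\lambda_s\operatorname{tr}\mathbf K_s}{\sigma_e^2}, \tag{9}
$$

*and, for every $\dot{\mathbf V}=b_0\mathbf V+\sum_sb_s\lambda_s\mathbf K_s$,*

$$
\operatorname{tr}\{(\mathbf V^{-1}\dot{\mathbf V})^2\}\le nb_0^2+\sum_s\int\{(b_0+b_sz)^2-b_0^2\}\,d\nu_s(z). \tag{10}
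$$

Write $z=m\lambda_s/(\sigma_e^2+m\lambda_s)$. The right side of (10) is then twice the information in independent contrasts, of which $\nu_s(dz)$ have variance $\sigma_e^2+m\lambda_s$ and the rest have variance $\sigma_e^2$. The modified matrix of [14] uses the largest cell size in these variances. Theorem 1 uses a distribution of cell sizes for each $s$.

### 3.2. Replicated tables

Let $\mathcal J$ and $\mathcal J^\circ$ be the matrices $\mathcal I$ and $\mathcal I^\circ$ with the row and column for $\sigma_e^2$ deleted.

**Theorem 2.** *Consider model (3), with any number of crossed factors, and any design with $\bar m=n/N>1$.*

*(i) If no cell is empty and $m_H$ is the harmonic mean of the cell sizes, then $\mathcal J(\mathbf m)\succeq\mathcal J^\circ(m_H)$.*

*(ii) If $\bar m\sigma_\gamma^2\ge\sigma_e^2$, then $\mathcal J(\mathbf m)\preceq\mathcal J^\circ(\bar m)$. If also $\mathcal I(\mathbf m)$ is nonsingular, then*

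$$
\mathbf c^\top\mathcal I(\mathbf m)^{-1}\mathbf c\ge\mathbf c^\top\mathcal I^\circ(\bar m)^{-1}\mathbf c
$$

*whenever $\mathbf c^\top\boldsymbol\theta$ is a linear combination of the lower-order variances and $\sigma_\gamma^2+\sigma_e^2/\bar m$.*

*(iii) If $(\bar m-2)\sigma_\gamma^2\ge\sigma_e^2$, then $\det\mathcal I(\mathbf m)\le\det\mathcal I^\circ(\bar m)$. For integer $\bar m$, the balanced design is therefore D-optimal among all allocations of $n$ observations to the table.*

*(iv) In the two-way model, fix $\boldsymbol\theta$ and an integer $m\ge2$ with $(m-1)\sigma_\gamma^2\le\sigma_e^2$. If $g=h$ is a sufficiently large multiple of $m+1$, the balanced design with cell size $m$ is not D-optimal.*

Two comments are in order.

1. Parts (i)–(iii) hold in finite samples and do not restrict the ratio of the largest cell size to the smallest. In the two-way model, when (i) and (ii) both apply, they determine the diagonal entry for $\sigma_\alpha^2$ within a factor $\{1+\sigma_e^2/(h\sigma_\alpha^2)\}^2$.

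2. The optimality of balance for unweighted means [16] needs no condition on $\boldsymbol\theta$. Part (iv) shows that a condition is unavoidable for the Fisher information.

### 3.3. Sparse tables

The remaining results concern the additive model. Suppose first that the numbers of rows and columns can also be chosen.

**Corollary 3.** *For any $a_1,a_2>0$, let $(\pi_1,\pi_2)$ maximize*

$$
\Delta=(1-\pi_1-\pi_2)\prod_{k=1}^2\pi_k\Big(\frac{a_k}{a_k+\pi_k}\Big)^2
$$

*over $\pi_k\ge0$, $\pi_1+\pi_2\le1$. Then $\pi_k<a_k$, and every design has $\mathcal D^3\le\Delta$. A disjoint union of complete binary rectangles with totals $r_k=\lceil1/\pi_k\rceil$ has*

$$
\mathcal D^3\ge\Delta\prod_{k=1}^2\frac{1-\pi_k}{1+\pi_k}\ge\Delta/4 .
$$

Thus Gaylor's rectangles, suitably sized, always have efficiency above $0.62$. Their efficiency tends to one as $a_1,a_2\to0$. Our main theorem identifies the exact optimum. Let $\mathcal D_q$ be the value given by (5) and (7) with $r_1=r_2=q+1$ and $\mu=\mu_q$, and put

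$$
\kappa(w_1,w_2)=1+\frac{2w_1w_2(w_1+w_2)}{w_1^2+w_2^2}-\frac{w_1w_2}{1+w_1+w_2}. \tag{11}
$$

**Theorem 4.** *(i) For each $\eta\in(0,1/2)$ there is $q_0$ with the following property. Suppose $q\ge q_0$ is an integer and*

$$
|1/a_k-(q-2)|\le1/2-\eta,\qquad k=1,2.
$$

*Then every design, of any size, has $\mathcal D(\mathbf m)\le\mathcal D_q$. Equality holds if and only if, apart from empty rows and columns, $\mathbf m$ is a disjoint union of projective planes of order $q$.*

*(ii) Let $p\in\{3,4,6\}$, and let $\mathcal K$ be a compact subset of*

$$
\{(w_1,w_2):w_1,w_2>1,\ p-1<\kappa(w_1,w_2)<p\}.
$$

*There is $q_0$ with the following property. Suppose $q\ge q_0$ is a prime power, $(q+1)(a_1,a_2)\in\mathcal K$, and $g$ is a multiple of $1+q+\dots+q^{p-1}$. Among all allocations of $(q+1)g$ observations to a $g\times g$ table, the D-optimal designs are exactly the disjoint unions of generalized $p$-gons of order $q$.*

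We note some consequences.

1. The threshold $q_0$ does not depend on $n$. Once the sample is larger than a single geometry, the optimal design is disconnected.

2. By (i), for large $q$ the value $\mathcal D_q$ is attained exactly when a projective plane of order $q$ exists. An exact solution of the design problem for all variance ratios would therefore settle the existence of planes of all large orders.

3. If $w_1=w_2=w$, then $\kappa=(1+w)(1+3w)/(1+2w)$. To three decimals, (ii) gives planes for $1<w<1.215$, quadrangles for $1.215<w<1.869$, and hexagons for $2.528<w<3.189$. In the proof, short closed walks reduce the criterion and long ones increase it. The index $\kappa$ locates the resulting trade-off.

When no suitable geometry exists, avoiding cycles of length four is nearly enough.

**Theorem 5.** *For each $B>1$ there are $c,K,r_0>0$ with the following property. Let $\mathbf m^*$ be equireplicate with girth at least six, $r_1\ge r_0$ and $1/B\le r_1/r_2\le B$. Its efficiency is at least $1-K/r_1^2$*

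*(i) among all designs with the same $n$, if $|r_k-1/a_k|\le B$ for $k=1,2$;*

*(ii) among all designs with the same $g,h,n$, if $1+1/B\le a_kr_k\le B$ for $k=1,2$.*

*In either case, complete binary rectangles with the same totals have $\mathcal D\le(1-c/r_1)\mathcal D(\mathbf m^*)$.*

Such designs exist for all $r_1,r_2$. Take a prime $q\ge\max(r_1,r_2)$. Index the rows by $(i,s)$ and the columns by $(j,t)$, where $0\le i<r_2$, $0\le j<r_1$ and $s,t\in\mathbb Z_q$. Observe the cells with $s=ij+t$ modulo $q$.

## 4. Numerical Results

We evaluate (7) at $a_1=a_2=1/9$, where Corollary 3 has $\pi_1=\pi_2=(2-\sqrt3)/3$. The last column is a lower bound for the efficiency among all designs.

| Design | $n$ | $\mathcal D/\Delta^{1/3}$ |
|---|---|---|
| One complete $40\times40$ table | 1600 | 0.744 |
| Eleven disjoint $12\times12$ tables | 1584 | 0.968 |
| Projective plane of order 11 | 1596 | 0.972 |

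The explicit bound is within three per cent of the optimum. Most of the gain comes from choosing the totals correctly, and the further gain from the plane is small. We do not claim that $q=11$ is large enough for Theorem 4.

## 5. Discussion

We have compared all unbalanced designs without a formula for $\mathbf V^{-1}$. Balance is optimal when the cells are well replicated relative to the interaction variance. In the sparse settings of Theorem 4, the optimal designs are unions of finite geometries.

The results assume normality and are local in $\boldsymbol\theta$. We have not computed $q_0$ or $r_0$. The exact optimum remains open outside the stated regions, in particular when $4<\kappa<5$ or $\kappa>6$, where the required polygons do not exist. Corollary 3 and Theorem 5 give efficiency guarantees under their respective conditions.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

Put $\mathbf A_s=\lambda_s\mathbf V^{-1/2}\mathbf K_s\mathbf V^{-1/2}$ and $\mathbf D=\sum_s\mathbf A_s=\mathbf I-\sigma_e^2\mathbf V^{-1}$. On the range of $\mathbf D$, the matrices $\mathbf E_s=\mathbf D^{-1/2}\mathbf A_s\mathbf D^{-1/2}$ are positive semidefinite and sum to the identity. Work in an eigenbasis of $\mathbf D$ on this range, with eigenvalues $z_i\in(0,1)$. Let $\nu_s$ put mass $(\mathbf E_s)_{ii}$ at $z_i$.

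The mass of $\nu_s$ is $\operatorname{tr}\mathbf E_s\le\operatorname{rank}\mathbf K_s$, and the masses sum to $\operatorname{rank}\mathbf D$. Also

$$
\int\frac z{1-z}\,d\nu_s=\operatorname{tr}\{\mathbf A_s(\mathbf I-\mathbf D)^{-1}\}=\lambda_s\operatorname{tr}\mathbf K_s/\sigma_e^2.
$$

With $\mathbf B=\sum_sb_s\mathbf E_s$, the left side of (10) is $nb_0^2+2b_0\operatorname{tr}\mathbf{DB}+\operatorname{tr}\mathbf{DBDB}$. Now

$$
\operatorname{tr}\mathbf{DBDB}=\sum_{i,j}z_iz_jB_{ij}^2\le\operatorname{tr}\mathbf D^2\mathbf B^2\le\sum_sb_s^2\operatorname{tr}\mathbf D^2\mathbf E_s.
$$

The last step is Kadison's inequality, which follows here from

$$
\sum_sb_s^2\mathbf E_s-\mathbf B^2=\sum_s(b_s\mathbf I-\mathbf B)\mathbf E_s(b_s\mathbf I-\mathbf B)\succeq0.
$$

This proves (10). ∎

### A.2. Proof of Theorem 2

(i) The cell means have covariance $\mathbf X=\sum_s\lambda_s\mathbf P_s+\sigma_e^2\operatorname{diag}(1/m_{ij})$. They are independent of the within-cell contrasts. In a direction that fixes $\sigma_e^2$, twice the information is $\operatorname{tr}\{(\mathbf X^{-1}\mathbf B)^2\}$, where $\mathbf B=\sum_s\dot\lambda_s\mathbf P_s$.

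This function is convex in $\mathbf X\succ0$ (compare [2]). By congruence it suffices to check at $\mathbf X=\mathbf I$, where the second derivative along $\mathbf Y$ is

$$
4\operatorname{tr}\mathbf Y^2\mathbf B^2+2\operatorname{tr}\mathbf{YBYB}\ge0.
$$

Now average $\mathbf X$ over all permutations of the levels of each factor. These permutations fix $\mathbf B$ and every $\mathbf P_s$, and the average replaces each $1/m_{ij}$ by $1/m_H$. Jensen's inequality proves (i).

For (ii) and (iii), take $\mathbf K_s=\mathbf Z_3\mathbf P_s\mathbf Z_3^\top$. Its rank is at most $\delta_s$. Its trace is $\bar m\delta_s$ for every design, because $\mathbf P_s$ has constant diagonal. We apply Lemma 1 with

$$
z_s=\frac{\bar m\lambda_s}{\sigma_e^2+\bar m\lambda_s},\qquad b_0=\dot\sigma_e^2/\sigma_e^2,\qquad \zeta_s=\dot\xi_s/\xi_s.
$$

Let $\boldsymbol\phi$ consist of the lower-order variances and $\sigma_\gamma^2+\sigma_e^2/\bar m$. Each $\xi_s$ is linear in $\boldsymbol\phi$ alone, so $\mathcal I^\circ=\mathcal I^\circ(\bar m)$ is block diagonal in the coordinates $(\sigma_e^2,\boldsymbol\phi)$.

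(ii) Here every $z_s\ge1/2$. Lemma 1, applied to a nonrandom direction with $b_0=0$, gives $\mathcal J\preceq\mathcal J^\circ$. For the stated $\mathbf c$, the direction $\dot{\boldsymbol\theta}=(\mathcal I^\circ)^{-1}\mathbf c$ has $b_0=0$. Hence

$$
\mathbf c^\top\mathcal I^{-1}\mathbf c\ge2\mathbf c^\top\dot{\boldsymbol\theta}-\dot{\boldsymbol\theta}^\top\mathcal I\dot{\boldsymbol\theta}\ge\mathbf c^\top(\mathcal I^\circ)^{-1}\mathbf c.
$$

(iii) Let $\dot{\boldsymbol\theta}$ have mean zero and covariance $(2\mathcal I^\circ)^{-1}$. Then $Eb_0\zeta_s=0$ and $v_0=1/\{N(\bar m-1)\}$.

In the direction that scales $\boldsymbol\phi$ and fixes $\sigma_e^2$, every $\zeta_s$ equals one and (4) equals $N$. The Cauchy–Schwarz inequality therefore gives $v_s\ge1/N$. The hypothesis gives $2z_s-1\ge1/(\bar m-1)$, so Lemma 1 applies and yields

$$
\operatorname{tr}\{(\mathcal I^\circ)^{-1}\mathcal I\}\le\dim\boldsymbol\theta.
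$$

The arithmetic–geometric mean inequality proves (iii).

(iv) Split the rows and the columns into $m+1$ equal groups. Put $m+1$ observations in each cell whose row and column groups have different indices. The total is $n=mg^2$.

Let $t$ be the size of the occupied cells, so that $t=m+1$ for this design and $t=m$ for the balanced one. In both designs, $\mathbf V$ has the following eigenspaces, which do not depend on $\boldsymbol\theta$.

- Within-cell contrasts have dimension $n-n/t$ and variance $\sigma_e^2$.
- Cell contrasts orthogonal to all rows and columns have dimension $n/t-O(g)$ and variance $\sigma_e^2+t\sigma_\gamma^2$.
- Row contrasts within groups have dimension $g-O(1)$ and variance $\sigma_e^2+t\sigma_\gamma^2+mg\sigma_\alpha^2$. The same holds for columns, with $\sigma_\beta^2$.

The remaining space has bounded dimension, and contributes $O(1)$ to the information for the log variances. With $a=\sigma_\gamma^2/\sigma_e^2$, twice that information has determinant

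$$
\{1+o(1)\}\,g^2n^2a^2\frac{t-1}{(1+ta)^2}.
$$

The last fraction is strictly increasing for $1\le t\le2+1/a$, and $m+1\le2+1/a$. ∎

### A.3. Proof of Corollary 3

Put $\pi_0=1-\pi_1-\pi_2$ and $z_k=a_k/(a_k+\pi_k)$. The maximum is interior, so $2z_k-1=\pi_k/\pi_0$. In particular, $\pi_k<a_k$ and $\pi_k<\pi_0$.

Apply Lemma 1 with $\mathbf K_k=\mathbf Z_k\mathbf Z_k^\top$ and $\delta_k=n\pi_k$. Take $b_0,\zeta_1,\zeta_2$ independent and centred, with variances $1/(n\pi_0),1/(n\pi_1),1/(n\pi_2)$. Then $e_k=0$.

Let $\mathbf G$ be the Gram matrix of $\mathbf I_n,\mathbf A_1,\mathbf A_2$. Let $\mathbf G^\circ$ be the matrix of the form $n\pi_0b_0^2+\sum_kn\pi_k(b_0+b_kz_k)^2$. The lemma gives $\operatorname{tr}\{(\mathbf G^\circ)^{-1}\mathbf G\}\le3$, so $\det\mathbf G\le\det\mathbf G^\circ=n^3\Delta$.

For a rectangle, discarding the grand mean gives

$$
\mathcal D^3\ge\prod_k(1-1/r_k)^2x_k^2/r_k.
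$$

The first lower bound follows from $x_k\ge z_k$, from $\pi_k/(1+\pi_k)\le1/r_k\le\pi_k$, and from $(1-\pi_1)(1-\pi_2)\ge\pi_0$.

Finally, $\sum_k\log\{(1-\pi_k)/(1+\pi_k)\}$ is concave on the polygon $0\le\pi_k\le\pi_0$. Its smallest value at a vertex is $\log(1/4)$, attained at $(1/3,1/3)$. ∎

### A.4. Common setting for Theorems 4 and 5

Write $r=r_1$, and assume that $r$ is large. Positive constants $c,K$ may change from line to line. They, and all $O$-terms, depend only on the constants in the theorems. In particular, they do not depend on $n$ or on the competing design.

We distinguish two cases.

- In the *free case*, $w_k=1+O(1/r)$ and only $n$ is prescribed.
- In the *fixed case*, $w_k$ lies in a compact subset of $(1,\infty)$, and the table has $n/r_1$ rows and $n/r_2$ columns.

Stars refer to the proposed optimum, and $g^*=n/r_1$. In Theorem 4(i), starred quantities are defined by (7) with $\mu^*=\mu_q$, so no plane need exist. In every case $\int t\,d\mu^*=1/r_2$.

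**Linearization.** Let $\boldsymbol\Omega=(\boldsymbol\Gamma^*/g^*)^{-1}$, $\bar A_k=\operatorname{tr}\mathbf A_k^*/n$ and $\omega_k=2\sum_l\Omega_{kl}\bar A_l$. By (7),

$$
\boldsymbol\Omega=\operatorname{diag}\Big(\frac1{x_1^2},\frac{r_2}{r_1x_2^2}\Big)+O(r^{-1}),\qquad
\omega_k=\frac{2\Omega_{kk}x_k}{r_k}+O(r^{-2}).
$$

Define

$$
F(\mathbf C)=\sum_{k,l}\Omega_{kl}\|\mathbf H_{kl}\|_F^2-\sum_k\omega_k\operatorname{tr}\mathbf H_{kk},\qquad \mathbf H=\mathbf I-\mathbf C^{-1}.
$$

We use the same definition for the principal submatrix $\mathbf C_U$ on a vertex set $U$.

The Gram matrix of the $\mathbf A_k-\bar A_k\mathbf I$ dominates $\boldsymbol\Gamma$, with equality for the starred quantities. By (6), therefore, $\operatorname{tr}\{(\boldsymbol\Gamma^*)^{-1}\boldsymbol\Gamma\}\le2+\{F(\mathbf C)-F^*\}/g^*$. Hence

$$
\{\mathcal D(\mathbf m)/\mathcal D^*\}^{3/2}\le1+\frac{F(\mathbf C)-F^*}{2g^*}. \tag{12}
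$$

**Expansion in walks.** Put $\varepsilon_v=|d_v/r_k-1|$ and $\chi_v=u_v/(1+u_v)$. Let $W$ be a vertex set on which $\varepsilon_v\le1/2$, so that the $\chi_v$ are bounded away from one.

On $W$, let $\mathbf X=\operatorname{diag}(\chi_v)$, and let $\mathbf N$ be the symmetric matrix with row–column entries $m_{ij}/\sqrt{d_id_j}$. It is a principal submatrix of a normalized adjacency matrix, so its norm is at most one. Thus

$$
\mathbf C_W^{-1}=(\mathbf I-\mathbf X)^{1/2}\sum_{l\ge0}(-\mathbf X^{1/2}\mathbf N\mathbf X^{1/2})^l(\mathbf I-\mathbf X)^{1/2}.
$$

Substituting, and rotating each closed walk to start at a row, gives

$$
F(\mathbf C_W)=\sum_{v\in W}(\Omega_{kk}\chi_v^2-\omega_k\chi_v)+\sum_{j\ge1}F_j,\qquad
F_j=\sum\frac{P_j(\chi_{v_1},\dots,\chi_{v_{2j}})}{d_{v_1}\cdots d_{v_{2j}}}. \tag{13}
$$

The last sum is over closed walks of length $2j$ in $W$ that start at a row, with parallel edges distinguished.

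The polynomial $P_j$ is the product of its arguments, multiplied by a sum of $O(j)$ polynomials of degree at most two with bounded coefficients. Therefore $P_j$ and its first partial derivatives are $O(\vartheta^j)$ for a constant $\vartheta<1$. Up to a polynomial with coefficients $O(1/r)$,

$$
P_1(\chi,\chi')=-2\chi\chi'\{\Omega_{11}\chi(1-\chi)+\Omega_{22}\chi'(1-\chi')\}. \tag{14}
$$

Define

$$
c_j=P_j(x_1,x_2,\dots,x_1,x_2),\qquad \varphi(t)=\sum_{j\ge1}c_jt^j,\qquad T_j=\sum_{i\ge j}c_i.
$$

Then $\varphi(t)$ is the contribution to $F$ of an eigenvalue $t$ in (7). Put $S_i=\sum_k\Omega_{kk}(1-x_k)^i$ and $\kappa'=2S_1/S_2-1/(1-\rho)$. From (8),

$$
c_j=\rho^j\{(j+1)S_2-2S_1\}+O(\vartheta^j/r),\qquad
T_j=\frac{S_2\rho^j(j-\kappa')}{1-\rho}+O(\vartheta^j/r). \tag{15}
$$

When $r_1=r_2$, substituting $\Omega_{kk}=x_k^{-2}+O(1/r)$ gives $\kappa'=\kappa(w_1,w_2)+O(1/r)$.

**Majorants.** Call $Q(t)=\sum_{j=0}^5Q_jt^j$ *admissible* if $\varphi\le Q$ on $[0,1]$ and

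$$
Q_0=O(r^{-2}),\qquad Q_1=c_1+O(r^{-1}),\qquad Q_1,Q_2\le-c,\qquad -K\le Q_j\le0\quad(j\ge1).
$$

For such $Q$, write $\chi_k(d)=a_kd/(1+a_kd)$ and define

$$
\begin{aligned}
\psi(d,d')&=\{P_1(\chi_1(d),\chi_2(d'))+Q_1-c_1\}/(dd'),\\
\Psi_1(d)&=\Omega_{11}\chi_1(d)^2-\omega_1\chi_1(d)+d\{\psi(d,r_2)-\tfrac12\psi(r_1,r_2)\}+Q_0+\sum_{j\ge2}Q_j\tau_j,\\
\Psi_2(d)&=\Omega_{22}\chi_2(d)^2-\omega_2\chi_2(d)+d\{\psi(r_1,d)-\tfrac12\psi(r_1,r_2)\},\\
\Phi&=n\Psi_1(r_1)/r_1+n\Psi_2(r_2)/r_2.
\end{aligned}
$$

For an equireplicate design, and also for the starred quantities, (7) gives

$$
F=\Phi-g^*\int(Q-\varphi)\,d\mu+g^*\sum_{j\ge1}Q_j\Big(\int t^j\,d\mu-\tau_j\Big). \tag{16}
$$

**Supporting lines.** Let $f(u)=u^2/(1+u)^2$. For $d/r_k$ near one,

$$
\Psi_k(d)=\Omega_{kk}f(a_kd)+r^{-1}R_k(d/r_k), \tag{17}
$$

where $R_k$ and its first two derivatives are bounded.

In the fixed case, let $\ell_k$ be the tangent to $f$ at $w_k$, and put $\iota=1$. In the free case, let it be the tangent at $1$, and put $\iota=0$. For the tangent $\ell$ at any $w\ge1$,

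$$
\ell(u)-f(u)=\frac{(u-w)^2(2wu+w-1)}{(1+w)^3(1+u)^2}\ge0,\qquad u\ge0. \tag{18}
$$

Call affine functions $L_1,L_2$ *supporting* if, for some constant $\varepsilon_0>0$,

$$
\begin{aligned}
|L_k(d)-\Omega_{kk}\ell_k(a_kd)|&\le K(\iota+a_kd)/r&&\text{for all }d\ge0,\\
\Psi_k(d)&\le L_k(d)-c(d/r_k-1)^2&&\text{for integers }d\text{ with }|d/r_k-1|\le\varepsilon_0.
\end{aligned} \tag{19}
$$

Lemma 5 shows that then $F(\mathbf C)\le\sum_vL_k(d_v)$ for every design.

In the fixed case, take $L_k$ to be the tangent to $\Psi_k$ at $r_k$. It is supporting by (17), since $f''(w_k)<0$. Moreover, $\sum_vL_k(d_v)=\Phi$.

In the free case, put $\Theta_k(s)=\Psi_k(r_ks)/s$. The function $f(u)/u$ has derivative zero and second derivative $-1/8$ at $u=1$. Hence $\Theta_k'(1)=O(1/r)$, and $\Theta_k''\le-c$ near one. It follows that

$$
L_k(d)=d\{\Psi_k(r_k)+K_0r^{-2}\}/r_k \tag{20}
$$

is supporting for a large enough constant $K_0$. In this case $\sum_vL_k(d_v)=\Phi+O(K_0g^*r^{-2})$.

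### A.5. Proof of Theorem 4

Here $r_1=r_2=r=q+1$. In (i) take $p=3$, and note that $\kappa(1,1)=8/3$. In both parts, $\kappa'$ therefore lies in a compact subset of $(p-1,p)$ for large $r$.

**Step 1: the majorant.** Let $Q$ be the Hermite interpolant of $\varphi$ at the support of $\mu^*$, counting points in $(0,1)$ twice and endpoints once. By Section 2.3 there are $p$ nodes $t_1,\dots,t_p$. One equals $1$, and the others are at most $3/r$. The remainder formula is

$$
\varphi(t)-Q(t)=\varphi[t_1,\dots,t_p,t]\prod_{i=1}^p(t-t_i),
$$

and the product is nonpositive on $[0,1]$.

The function $\varphi$ is analytic and bounded on a fixed disc of radius greater than one. Moving the small nodes to zero therefore changes the divided difference by $O(1/r)$. By (15),

$$
\varphi[t_1,\dots,t_p,t]=\sum_{i\ge0}T_{p+i}t^i+O(1/r)\ge c.
$$

Thus $\varphi\le Q$ on $[0,1]$, with equality only at the nodes.

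The same perturbation gives

$$
Q_j=c_j+O(1/r)\quad(1\le j\le p-2),\qquad Q_{p-1}=T_{p-1}+O(1/r).
$$

All these coefficients are at most $-c$, because $\kappa'>p-1$ and $2S_1/S_2>\kappa'+1$. The remainder formula at zero gives $Q_0=O(r^{-2})$. Hence $Q$ is admissible, and (16) gives $F^*=\Phi$.

**Step 2: in (i), we may take $K_0=0$ in (20).** We have $\Omega_{kk}=4+O(1/r)$ and $\omega_k/\Omega_{kk}=1/r+O(r^{-2})$. Write $\chi=w_ks/(1+w_ks)$. By (14),

$$
\frac{\Theta_k(s)}{\Omega_{kk}w_k}=\chi(1-\chi)-\frac{1-\chi}{r}\Big\{\frac54+\chi(1-\chi)\Big\}+\text{constant}+O(r^{-2}).
$$

The remainder bound also holds for the first two derivatives. Consequently,

$$
\Theta_k'(1)=\frac{1/a_k+3-r}{2r}+O(r^{-2}),\qquad
\Theta_k''(s)=-\frac12+O(|s-1|+r^{-1}).
$$

If $s=d/r\ne1$ with $d$ an integer, then $|s-1|\ge1/r$. By hypothesis, $|1/a_k+3-r|\le1/2-\eta$. For $|s-1|\le\varepsilon_0$, it follows that

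$$
\Theta_k(s)-\Theta_k(1)\le\{-\eta/2+O(\varepsilon_0+r^{-1})\}(s-1)^2.
$$

This proves (19) with $K_0=0$, if $\varepsilon_0$ is small.

In both parts, Lemma 5 now gives $F(\mathbf C)\le\Phi=F^*$. By (12), $\mathcal D(\mathbf m)\le\mathcal D^*$.

**Step 3: equality.** If $\mathcal D(\mathbf m)=\mathcal D^*$, then $F(\mathbf C)=\Phi$. By Lemma 5, the design is binary with all totals $r$, after empty rows and columns are removed in the free case.

By (16), $\mu$ is then supported on the nodes and has moments $\tau_j$ for $j<p$. The girth is therefore at least $2p$. These moments determine a measure on at most $p$ given points, so $\mu=\mu^*$.

The multiplicity of the eigenvalue $1$ is the number of connected components. The components therefore have $1+q+\dots+q^{p-1}$ rows on average. Each has at least that many, so each is a generalized $p$-gon. Conversely, every union of such polygons has $\mu=\mu^*$ and attains the bound. ∎

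### A.6. Proof of Theorem 5

Let $x=\min(x_1,x_2)$. We have $2S_1/S_2\ge2/(1-x)$ and $1/(1-\rho)\le1/(1-x)-c$. Hence $\kappa'\ge2+c$ for large $r$. By (15), for $0<t\le1$,

$$
\frac{\varphi(t)-c_1t}{t^2}=\frac{S_2\rho^2}{1-\rho t}\Big(2+\frac1{1-\rho t}-\frac{2S_1}{S_2}\Big)+O(1/r)\le-c'
$$

for a constant $c'>0$. Thus $Q(t)=c_1t-c't^2$ is admissible, and $0\le Q-\varphi\le Kt^2$.

Since the girth is at least six, $\mu^*$ has moments $\tau_1$ and $\tau_2=O(r^{-2})$. Equation (16) gives $F^*=\Phi+O(g^*r^{-2})$. In both cases, Lemma 5 gives $F(\mathbf C)\le\Phi+Kg^*r^{-2}$. The efficiency bound follows from (12).

For rectangles, $\mu$ has mass $1/r_2$ at one and the rest at zero. Taking copies to equalize the sample sizes, we obtain

$$
(F-F^*)/g^*=\{\varphi(1)-c_1\}/r_2+O(r^{-2})\le-c/r.
$$

A second application of (12) completes the proof. ∎

## Appendix B: Lemmas

### B.1. Lemma for Theorem 2 and Corollary 3

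**Lemma 1.** *In Theorem 1, suppose that $\delta_s>0$ and $z_s\in(0,1)$ satisfy $\delta_sz_s/(1-z_s)=\lambda_s\operatorname{tr}\mathbf K_s/\sigma_e^2$. Let $(b_0,b_1,\dots)$ be random with finite second moments, and put*

$$
\zeta_s=b_0+b_sz_s,\qquad v_0=Eb_0^2,\qquad v_s=E\zeta_s^2,\qquad e_s=v_s(2z_s-1)-v_0.
$$

*For each $s$, suppose that $Eb_0\zeta_s=0$, and that either $e_s=0$, or $e_s\ge0$ and $\operatorname{rank}\mathbf K_s\le\delta_s$. Then*

$$
E\operatorname{tr}\{(\mathbf V^{-1}\dot{\mathbf V})^2\}\le\Big(n-\sum_s\delta_s\Big)v_0+\sum_s\delta_sv_s.
$$

*Proof.* We have $E(b_0+b_sz)^2=v_s(z/z_s)^2+v_0(1-z/z_s)^2$. Direct expansion gives

$$
E(b_0+b_sz)^2-v_0=e_s+\frac{2v_s(1-z_s)^2}{z_s}\frac z{1-z}-\frac{(z-z_s)^2\{e_s+(v_s+v_0)z\}}{z_s^2(1-z)}.
$$

The last fraction is nonnegative. By (9), the integral of the left side against $\nu_s$ is at most

$$
\delta_se_s+2\delta_sv_s(1-z_s)=\delta_s(v_s-v_0).
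$$

Now take expectations in (10). ∎

### B.2. Lemmas for Theorems 4 and 5

We use the setting of Section A.4. A cell lies *in* a vertex set if both its row and its column do. For a partition $U,W$ of the vertices, the remaining cells are *cut* cells.

**Lemma 2.** *For every partition $U,W$,*

$$
|F(\mathbf C)-F(\mathbf C_U)-F(\mathbf C_W)|\le K\sum_{\rm cut}(m_{ij}/r)^2.
$$

*Proof.* Write $\mathbf C(t)=(\mathbf C_U\oplus\mathbf C_W)+t\mathbf E$, where $\mathbf C(1)=\mathbf C$. Changing signs on $U$ transforms $\mathbf C(t)$ into $\mathbf C(-t)$. Thus $F(\mathbf C(t))$ is even in $t$, and convexity gives $\mathbf C(t)\succeq\mathbf I$ on $[-1,1]$.

With $\mathbf R=\mathbf C(t)^{-1}$, we have $\mathbf H'=\mathbf{RER}$ and $\mathbf H''=-2\mathbf{RERER}$. Hence $\|\mathbf H'\|_F\le\|\mathbf E\|_F$, and the trace norm of $\mathbf H''$ is at most $2\|\mathbf E\|_F^2$. Since $0\preceq\mathbf H\preceq\mathbf I$, the second derivative of $F(\mathbf C(t))$ is $O(\|\mathbf E\|_F^2)$. Taylor's theorem proves the claim. ∎

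**Lemma 3.** *For every vertex set $U$,*

$$
F(\mathbf C_U)\le\sum_{v\in U}\Big\{\Omega_{kk}\frac{\ell_k(u_v)+f(u_v)}2+\frac{Ku_v}r\Big\}
-c\sum_{\text{cells in }U}\frac{m_{ij}^2}{r^2}\Big(\frac1{1+u_i}+\frac1{1+u_j}\Big).
$$

*Proof.* We have $\|\mathbf H\|_F^2\le\operatorname{tr}\mathbf H\le\sum_Uu_v$. The terms involving $\Omega_{12}$ and $\omega_k$ therefore total at most $K\sum_Uu_v/r$.

Taking a Schur complement gives $\|\mathbf H_{11}\|_F^2=\operatorname{tr}f(\mathbf S)$, where

$$
\mathbf S=\operatorname{diag}(u_i)-\boldsymbol\Lambda\succeq0,\qquad
\Lambda_{ii'}=\sum_{j\in U}\frac{a_1a_2m_{ij}m_{i'j}}{1+u_j}.
$$

Since $\boldsymbol\Lambda\succeq0$ and $f$ is increasing, $\operatorname{tr}f(\mathbf S)\le\sum_if(u_i)$. By (18), we also have

$$
\operatorname{tr}f(\mathbf S)\le\sum_i\ell_1(u_i)-\ell_1'\operatorname{tr}\boldsymbol\Lambda,
$$

where $\ell_1'\ge c$. Average these two bounds, and treat the columns in the same way. ∎

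**Lemma 4.** *Let $Q$ be admissible. There is a constant $\varepsilon>0$ with the following property. If $\varepsilon_v\le\varepsilon$ on $W$, and $n_c$ observations join $W$ to its complement, then*

$$
F(\mathbf C_W)\le\sum_{v\in W}\Psi_k(d_v)-\frac c{r^2}\sum_{\text{cells in }W}m_{ij}(m_{ij}-1)+\frac Kr\sum_{v\in W}\varepsilon_v^2+\frac{Kn_c}{r^2}.
$$

*Proof.* All sums are within $W$, which has $g_W$ rows. Let $M_j$ be the sum $F_j$ in (13) with $P_j$ replaced by one. Split it as $M_j=M_j^\circ+M_j^\times$, where $M_j^\circ$ comes from the tree-like walks.

A tree-like walk of length $2j$ is determined by its pattern of forward and backward steps and by its $j$ forward edges. This property is preserved by cyclic rotation. For $j\le5$ and degrees $O(r)$, therefore, $O(r^j)$ such walks pass through a given vertex and $O(r^{j-1})$ use a given edge.

*Replacing the coefficients.* We have $|\chi_v-x_k|\le K\varepsilon_v$, and $(\mathbf N^{2j})_{vv}\le(\mathbf N^4)_{vv}$ for $j\ge2$. The derivative bounds for $P_j$ give

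$$
\sum_{j\ge2}|F_j-c_jM_j|\le K\sum_v\varepsilon_v(\mathbf N^4)_{vv}\le Kr^{-2}\sum_v\varepsilon_v+K\varepsilon M_2^\times. \tag{21}
$$

The $M_j$ are the traces of powers of the row block of $\mathbf N^2$, whose eigenvalues lie in $[0,1]$. Hence

$$
\sum_{j\ge1}c_jM_j\le Q_0g_W+\sum_{j\ge1}Q_jM_j. \tag{22}
$$

*Counting tree-like walks.* Delete edges at vertices of degree above $r_k$ until none remain. Then attach infinite trees to make all degrees equal to $r_k$. This creates at most $K(r\sum_v\varepsilon_v+n_c)$ new edges at old vertices.

Each old row now starts exactly $(r_1r_2)^j\tau_j$ tree-like walks of length $2j$. Any of these that was absent from $W$ uses one of those new edges. Moreover, a walk in $W$ has weight at least $(r_1r_2)^{-j}(1-\sum_i\varepsilon_{v_i})$. The counts above give

$$
M_j^\circ\ge g_W\tau_j-Kr^{-2}\Big(\sum_v\varepsilon_v+n_c/r\Big),\qquad 2\le j\le5. \tag{23}
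$$

*Walks of length two.* By definition,

$$
F_1+(Q_1-c_1)M_1=\sum m_{ij}^2\psi(d_i,d_j).
$$

For small $\varepsilon$, we have $-K/r^2\le\psi\le-c/r^2$ and

$$
\psi(d_i,d_j)=\psi(d_i,r_2)+\psi(r_1,d_j)-\psi(r_1,r_2)+O(\varepsilon_i\varepsilon_j/r^2).
$$

Write $m_{ij}^2=m_{ij}+m_{ij}(m_{ij}-1)$. The second part gives the negative term in the lemma. The first gives the terms involving $\psi$ in $\sum_v\Psi_k(d_v)$, with error $O(r^{-1}\sum_v\varepsilon_v^2+r^{-2}n_c)$.

Now combine this with (13) and (21)–(23). Since $Q_2\le-c$, the term $Q_2M_2^\times$ absorbs $K\varepsilon M_2^\times$ when $\varepsilon$ is small. The other terms $Q_jM_j^\times$ are nonpositive. Finally, totals are integers, so $\varepsilon_v\le r_k\varepsilon_v^2$. This bounds $r^{-2}\sum_v\varepsilon_v$ by $Kr^{-1}\sum_v\varepsilon_v^2$. ∎

**Lemma 5.** *Let $Q$ be admissible and let $L_1,L_2$ be supporting. For all sufficiently large $r$, every design satisfies*

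$$
F(\mathbf C)\le\sum_vL_k(d_v).
$$

*The inequality is strict unless the design is binary and equireplicate with totals $r_1,r_2$, where empty rows and columns are ignored in the free case.*

*Proof.* Fix $\varepsilon\le\varepsilon_0$ small enough for Lemma 4. Let $I=\{v:\varepsilon_v>\varepsilon\}$, and let $b_v$ be the sum of $(m_{ij}/r)^2$ over the cells at $v$.

*Choosing a partition.* For an integer $J\ge2$, define $t_0=1/J$ and $t_l=t_{l-1}^4$. Put

$$
U_l=I\cup\{v:b_v>t_l\},\qquad
\mathcal E=\sum_{v\in I}(\iota+u_v)+\sum_{v\in U_J\setminus I}b_v.
$$

The constants below do not depend on $J$. Since $u_v$ is bounded outside $I$,

$$
\sum_{v\in U_l}(\iota+u_v)\le K\mathcal E/t_l,\qquad 0\le l\le J. \tag{24}
$$

By the pigeonhole principle, some $l\in\{1,\dots,J\}$ has $\sum_{U_l\setminus U_{l-1}}b_v\le\mathcal E/J$. Take $U=U_l$, and let $W$ be its complement.

Every cut cell has an endpoint in $W$, so it satisfies $m_{ij}/r\le\sqrt{t_l}$. By (24),

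$$
\sum_{\rm cut}(m_{ij}/r)^2\le\frac{\mathcal E}J+\sqrt{t_l}\sum_{v\in U_{l-1}}\frac{d_v}r\le\frac{K\mathcal E}J. \tag{25}
$$

Equation (24) also gives $n_c/r^2\le K\mathcal E/(rt_J)$.

*Collecting the losses.* Define

$$
\mathcal S=\sum_{v\in I}(\iota+u_v)+{\sum}'\frac{m_{ij}^2}{r^2}+\sum_{\text{cells in }W}\frac{m_{ij}(m_{ij}-1)}{r^2}+\sum_{v\in W}\varepsilon_v^2,
$$

where $\sum'$ runs over the cells in $U$ that have an endpoint outside $I$.

For $v\in I$ and large $r$, (18) gives $\ell_k(u_v)-f(u_v)\ge c(\iota+u_v)$. Apply Lemma 2, then Lemma 3 on $U$ and Lemma 4 on $W$. With (19), (24) and (25), these yield

$$
F(\mathbf C)-\sum_vL_k(d_v)\le-c\mathcal S+K\mathcal E\Big(\frac1J+\frac1{rt_J}\Big). \tag{26}
$$

*Absorbing the error.* For $v\in U_J\setminus I$, split $b_v$ into contributions from cells in $U$, cut cells and cells in $W$. For the last group, replacing $m_{ij}^2$ by $m_{ij}(m_{ij}-1)$ loses at most $d_v/r^2\le K/r$.

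There are at most $\mathcal E/t_J$ such vertices, and each cell is counted at most twice. Using (25) again,

$$
\mathcal E\le2\mathcal S+K\mathcal E\Big(\frac1J+\frac1{rt_J}\Big).
$$

Choose $J$ large, and then $r$ large. Then $\mathcal E\le4\mathcal S$, and the right side of (26) is at most $-c\mathcal S/2$. This proves the inequality.

Equality requires $\mathcal S=\mathcal E=0$. Then $U$ is empty in the fixed case, and consists of empty rows and columns in the free case. On $W$, all totals equal $r_k$ and all cell sizes are zero or one. ∎
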